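# On the Euclidean Reproducibility of Hyperbolic Neural Networks at Equal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic neural networks are often compared with Euclidean networks of the same shape, but it has been unclear when curvature changes what such a network can compute. We study the width that a Euclidean ReLU network needs in order to reproduce every Möbius ReLU network of width $n$ with the same number $L$ of hidden layers. At fixed accuracy and fixed parameter norms, this width is $\Theta(n)$ for every $L$. At high accuracy $\varepsilon$, with weights of norm at most $B$ and biases of norm at most $\rho$, its logarithm has order $\rho+\log(B/\varepsilon)$ for every fixed $L\ge2$. For $L=1$ and moderate $\rho$ the order is $n\log(B/\varepsilon)$. Thus curvature gives a superpolynomial advantage at equal depth in exactly three situations: a single hidden layer, biases far from the origin, and superpolynomial precision.

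## I. Introduction

Hyperbolic networks [1] replace the linear maps and additions of a feedforward network by their Möbius counterparts on the Poincaré ball. Their natural baseline is a *Euclidean network* with $L$ hidden layers and width $N$,

$$g=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1 .$$

Here the $A_\ell$ are affine, the hidden dimensions are at most $N$, and $\sigma(t)=\max(t,0)$ acts on each coordinate. We call the network *shallow* if $L=1$.

Without biases, the exponential and logarithmic maps between consecutive hyperbolic layers cancel. The network is then a Euclidean network written in another chart [1]. Möbius biases destroy this cancellation. A recent survey [2, §7.1] lists as open the question of when curvature changes the function of a network. It asks for a theory of "which combinations of layer, decoder, and loss a Euclidean network can reproduce at the same width, depth, and precision."

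The difficulty lies in keeping the depth. A Möbius layer computes a norm, rescales its features by functions of that norm, and only then applies the activation. Imitating these steps in order costs several Euclidean layers for each hyperbolic one. We formalize the question as a worst-case approximation problem and solve it for Möbius ReLU networks of every fixed depth. The width is determined up to a constant factor at fixed accuracy and up to a constant power at high accuracy.

**Contribution.**

- At fixed accuracy and norms, a Euclidean network of the same depth and width $Cn$ suffices. The factor $C$ does not depend on the width or the input dimension.
- With at least two hidden layers, the same depth suffices with a width polynomial in $n$, $B$, $e^\rho$ and $1/\varepsilon$.
- Each restriction in the second statement is necessary. The lower bounds allow the Euclidean network arbitrary real weights.

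All proofs are in the Appendix.

## II. A Motivating Example

**Setup.** Take one Möbius layer of width two, with identity weights and bias $b=(0,1)$. Feed it the tangent vector $(t,0)$ and read the result in the tangent space at the origin. By (4.1) and (4.2) below, the second neuron returns

$$e(t)=\frac{r\sinh 2}{\sinh 2r},\qquad\text{where } r>0 \text{ and }\cosh 2r=\cosh 2\,\cosh 2t. \tag{2.1}$$

**Observation.** The corresponding Euclidean neuron is constantly $1$, whereas $e$ is an analytic bump with $e(0)=1$ and $e(\pm\infty)=0$. No ReLU network reproduces it exactly. However, the layer differs from a Euclidean one only by two scalar gains, one on the features and one on the bias. This remains true at every width, and it is the basis of our upper bounds.

## III. Related Works

### Approximation by Hyperbolic Networks

We read a hyperbolic network in its logarithmic chart, as is done in [3], [4], [5] to import Euclidean approximation theorems. Those results concern what hyperbolic networks can approximate. They do not bound the cost of removing the curvature.

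Advantages over Euclidean models are proved in [6], [7] for representations of trees, under distortion or Lipschitz constraints. Our Euclidean competitor has no such constraints. For normalization layers, the width that an ordinary network needs to imitate them is raised as an open problem in [8].

### Depth and Width of Euclidean Networks

Eldan and Shamir [9] found radial functions that require exponential width with one hidden layer. Daniely [10] did the same for functions of an inner product on two spheres. Our lower bound for $L=1$ uses his harmonic decomposition, with a rank count in place of his weight bound. It shows that a single Möbius neuron already has the worst possible rate. Counting linear pieces against a curved target, as in our other lower bounds, follows [11], [12].

At fixed accuracy, Lipschitz radial functions have shallow approximants whose width is a power of the dimension, with an exponent depending on the accuracy [13]. Our linear bound uses the sampling of Fourier features from [14], [15]. Our polynomial bound is similar in spirit to the simulation of threshold circuits in [16], which pays for a richer gate once rather than at every layer. Here that one extra layer can also be removed.

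## IV. Preliminaries

**Notation.** The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathbb B^n$ is the closed unit ball. The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$. Their values may change between occurrences.

**Exponential and Logarithmic Maps.** We use the Poincaré ball of curvature $-1$. The maps at its origin are

$$\exp_0(v)=\tanh|v|\,\frac v{|v|},\qquad \log_0(z)=\operatorname{artanh}|z|\,\frac z{|z|}.$$

They are real analytic and inverse to each other.

**Möbius Addition.** For points $z,y$ of the open unit ball,

$$z\oplus y=\frac{(1+2\langle z,y\rangle+|y|^2)z+(1-|z|^2)y}{D},\qquad D=1+2\langle z,y\rangle+|z|^2|y|^2. \tag{4.1}$$

In the complex plane this reads $z\oplus y=(z+y)/(1+\bar zy)$, with $D=|1+\bar zy|^2$. Define

$$M_b(u)=\log_0\big(\exp_0u\oplus\exp_0b\big).$$

The identity $1-|z\oplus y|^2=(1-|z|^2)(1-|y|^2)/D$ [17] gives

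$$\cosh|M_b(u)|=\sqrt D\,\cosh|u|\cosh|b|. \tag{4.2}$$

Since $1-|z||y|\le\sqrt D\le1+|z||y|$, we have $D\ge e^{-4|b|}$ and $|M_b(u)|\le|u|+|b|$.

**Uniform Sampling.** Let $(V_j,\chi_j)_{j\le J}$ be independent copies of a random pair $(V,\chi)\in\mathbb R^m\times[-1,1]$. Let $h:\mathbb R\to[-1,1]$ be $1$-Lipschitz. Symmetrization and the contraction principle [18, Theorem 4.12], applied to $h-h(0)$, give

$$\mathbb E\sup_{|\xi|\le R}\Big|\frac1J\sum_{j}\chi_jh(\langle V_j,\xi\rangle)-\mathbb E\,\chi h(\langle V,\xi\rangle)\Big|\le\frac{2+4R\sqrt{\mathbb E|V|^2}}{\sqrt J}. \tag{4.3}$$

**Spherical Harmonics.** We use three facts from [19, Chapter 1] about the space $H_j$ of degree-$j$ harmonics on $S^{m-1}$, $m\ge3$.

1. Its dimension is $d_j=\binom{j+m-2}{m-2}+\binom{j+m-3}{m-2}$.
2. Its elements that are invariant under all orthogonal maps fixing a given unit vector form a one-dimensional space.
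3. For an orthonormal basis $(Y_i)$ of $H_j$, the sum $\sum_iY_i(\xi)Y_i(\xi')$ is a multiple of the degree-$j$ Gegenbauer polynomial in $\langle\xi,\xi'\rangle$.

## V. Proposed Method

We first fix the hyperbolic architecture of [1] and the quantity to be estimated.

**Definition 1 (Hyperbolic Network).** For $x\in\mathbb B^n$, put $v_0=x$ and

$$v_\ell=\sigma\big(M_{b_\ell}(W_\ell v_{\ell-1})\big)\quad(1\le\ell\le L),\qquad f(x)=\langle a,v_L\rangle .$$

The points $\exp_0v_\ell$ are the usual hidden states, produced by Möbius matrix multiplication, a Möbius bias and the Möbius version of ReLU. The class $\mathcal H_L(n,B,\rho)$ consists of these functions with $W_\ell\in\mathbb R^{n\times n}$, $\|W_\ell\|\le B$, $|a|\le B$ and $|b_\ell|\le\rho$.

**Remark 2.** Smaller input and hidden dimensions are included by padding with zeros. Smaller depths are included by appending layers with $W=I$ and $b=0$. A network of curvature $-\kappa$ becomes one of curvature $-1$ when $W_1$ and all biases are multiplied by $\sqrt\kappa$ and $a$ is divided by $\sqrt\kappa$. So $\rho$ measures the biases in units of the curvature radius.

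**Definition 3 (Reproduction Width).** Let $\mathcal N_L(n,B,\rho,\varepsilon)$ be the least $N$ such that every $f\in\mathcal H_L(n,B,\rho)$ is within $\varepsilon$, uniformly on $\mathbb B^n$, of a Euclidean network with $L$ hidden layers and width $N$.

Our constructions use only the following structure.

**Definition 4 (Modulated Network).** A *modulated layer with bound* $\Lambda\ge2$ is a map

$$T(v)=\sigma\big(\alpha(q(v))\,Av+\beta(q(v))\,y\big),\qquad q(v)=\big(|A'v|^2,\;A''v\big).$$

The maps $A,A':\mathbb R^n\to\mathbb R^n$ and $A'':\mathbb R^n\to\mathbb R$ are affine. Their linear parts, their offsets and the vector $y$ have norm at most $\Lambda$. The gains $\alpha,\beta:\mathbb R^2\to[-\Lambda,\Lambda]$ are $\Lambda$-Lipschitz. A *modulated network* is a function $x\mapsto\langle a,T_L\circ\cdots\circ T_1(x)\rangle$ on $\mathbb B^n$, with $|a|\le\Lambda$.

**Lemma 5.** *If $1\le\rho\le B$, every $f\in\mathcal H_L(n,B,\rho)$ is a modulated network with $L$ layers and bound $\Lambda=(2Be^\rho)^{C_L}$.*

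**Remark 6.** Other common components have the same form on bounded features.

- The Lorentz layer $v\mapsto\sigma(Wv+b+y\sqrt{1+|v|^2})$, the basic form of the layer in [20], has $\alpha=1$.
- RMSNorm or LayerNorm placed before ReLU, scaled to unit length and with stabilizer $\nu>0$, has $\alpha(p,s)=(\nu+p)^{-1/2}$ and $\beta=1$.
- A decoder that is a Lipschitz function of $|v|^2$ and one affine form counts as one more layer, with $\alpha=0$ and $y=a=e_1-e_2$. Examples are the squared distance to a prototype, the signed distance to a geodesic hyperplane, and a Busemann function. Here $\Lambda$ is independent of $n$ but may be exponential in the feature radius.

## VI. Theoretical Analyses

**Theorem 7.** *Let $n\ge2$, $1\le\rho\le B$ and $0<\varepsilon\le1/6$. Write $\mathcal N_L=\mathcal N_L(n,B,\rho,\varepsilon)$.*

*(i) For every $L\ge1$ there is a number $C(L,B,\varepsilon)$, independent of $n$, such that*

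$$n/2<\mathcal N_L\le C(L,B,\varepsilon)\,n .$$

*(ii) If $L\ge2$, $n\ge C_L$ and $B/\varepsilon\ge n$, then*

$$c_L\big(\rho+\log(B/\varepsilon)\big)\le\log\mathcal N_L\le C_L\big(\rho+\log(B/\varepsilon)\big).$$

*(iii) If $n\ge C$ and $B/\varepsilon\ge n^{20}$, then*

$$\tfrac1{60}\,n\log(B/\varepsilon)\le\log\mathcal N_1\le Cn\big(\rho+\log(B/\varepsilon)\big).$$

Parts (ii) and (iii) immediately give a characterization.

**Corollary 8.** *Fix $L$. Let $B,\rho,\varepsilon$ vary with $n$ in the range of Theorem 7, with $B/\varepsilon\ge n^{20}$. Then $\mathcal N_L$ is polynomially bounded in $n$ if and only if*

$$L\ge2,\qquad\rho=O(\log n),\qquad B/\varepsilon=n^{O(1)}.$$

**Remark 9.** The upper bounds are uniform in the input, so they control the risk for every Lipschitz loss and every distribution on $\mathbb B^n$. The two exponential separations also hold on average for suitable distributions, under squared loss (Proposition 15) and zero-one loss (Proposition 16). Taking $n$ of order $\varepsilon^{-1/20}$ in (iii) shows that, for $L=1$, the factor in (i) must be exponential in a power of $1/\varepsilon$.

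The proof starts with three lemmas on shallow networks. The first is standard. Throughout, $0<\eta\le1$.

**Lemma 10.** *Let $S\ge2$ and let $F:[-S,S]^m\to[-S,S]$ be $S$-Lipschitz. Then $F$ is uniformly within $\eta$ of a shallow network of width $(mS/\eta)^{Cm}$.*

**Lemma 11.** *Let $(V,\chi)\in\mathbb R^m\times[-1,1]$ be random, with $\mathbb E\langle V,\xi\rangle^2\le S^2|\xi|^2$ for all $\xi$. For every phase $\vartheta$, the function $\xi\mapsto\mathbb E\,\chi\cos(\langle V,\xi\rangle+\vartheta)$ is within $\eta$, on $|\xi|\le R$, of a shallow network of width $C(S,R,\eta)\,m$.*

The next lemma lets a single hidden layer apply $n$ activations and also multiply their weighted sum by a function of a norm.

**Lemma 12.** *Let $a\in\mathbb B^n$ and $\vartheta\in\mathbb R$. On the ball of radius $R$ in $\mathbb R^m\times\mathbb R\times\mathbb R^n$, the function*

$$(u,s,z)\mapsto e^{-|u|^2/2}\cos(s+\vartheta)\,\langle a,\sigma(z)\rangle$$

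*is within $\eta$ of a shallow network of width $C(R,\eta)(m+n)$.*

These lemmas give two simulations, both of which also apply to the components in Remark 6. In the propositions, $n\ge2$ and $0<\varepsilon\le1$.

**Proposition 13.** *A modulated network with $L\ge1$ layers and bound $\Lambda$ is uniformly within $\varepsilon$ of a Euclidean network with $L$ hidden layers and width $C(L,\Lambda,\varepsilon)\,n$.*

**Proposition 14.** *If $L\ge2$, the same conclusion holds with width $(n/\varepsilon)^C\Lambda^{C_L}$.*

We now turn to the three obstructions. The last two apply to Euclidean networks of any depth $L'$.

**Proposition 15.** *Let $n\ge C$, $B\ge1$ and $B/\varepsilon\ge n^{20}$. There are $f\in\mathcal H_1(n,B,1)$ and a probability measure $\mu$ on $\mathbb B^n$ such that every shallow network $g$ with $\|f-g\|_{L^2(\mu)}\le\varepsilon$ has width at least $(B/\varepsilon)^{n/60}$.*

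**Proposition 16.** *Let $\rho\ge C$. There are $f\in\mathcal H_2(2,\rho,\rho)$ and a distribution on $\mathbb B^2\times\{\pm1\}$ that $f$ classifies, after thresholding, with margin at least $2$. Every thresholded Euclidean network with $L'$ hidden layers and width $N$ has error probability at least*

$$\tfrac12-C(N+1)^{2L'}e^{-c\rho}.$$

**Proposition 17.** *For $B\ge1$ there is $f\in\mathcal H_1(2,B,1)$ such that every Euclidean network with $L'$ hidden layers and width $N$ that is uniformly within $\varepsilon$ of $f$ satisfies $(N+1)^{L'}\ge c\sqrt{B/\varepsilon}$.*

## VII. Conclusion & Future Works

At fixed depth, norms and accuracy, negative curvature saves at most a constant factor in width. At inverse-polynomial accuracy, with polynomial weights and logarithmic biases, it saves an exponential factor with one hidden layer and only a polynomial factor with two or more. Biases far from the origin give an exponential advantage over Euclidean networks of every fixed depth.

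We have not determined the best factor in Theorem 7(i), the exponents in (ii), or their growth with $L$. The results concern representation only, and leave open whether training finds the Euclidean networks constructed here.

## Appendix: Proofs

### Proof of Lemma 5

Since $|M_b(u)|\le|u|+|b|$, induction gives $|v_\ell|\le(2B)^\ell$. Every vector $u=W_\ell v_{\ell-1}$ therefore has norm at most $R=(2B)^L$.

Fix a layer. Put $y=\exp_0b$, $p=|u|^2$, $s=\langle u,y\rangle$ and $\theta(p)=\tanh\sqrt p/\sqrt p$. Define $\Xi$ on $[0,\infty)$ by $\Xi(2\log\cosh r)=r/\tanh r$. Its derivative tends to $1/3$ at $0$ and to $1/2$ at infinity, so $\Xi$ is Lipschitz. The functions $\theta(p)$ and $\log\cosh\sqrt p$ are Lipschitz as well.

By (4.1) and (4.2), $M_b(u)=\alpha u+\beta y$, where

$$\alpha=\frac{\Xi(Y)\,\theta\,(1+2\theta s+|y|^2)}D,\qquad\beta=\frac{\Xi(Y)\,(1-p\theta^2)}D, \tag{A.1}$$

$$D=1+2\theta s+p\theta^2|y|^2,\qquad Y=\log D+2\log\cosh\sqrt p+2\log\cosh|b| .$$

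On the set of pairs $(p,s)$ arising from $|u|\le R$, we have $e^{-4\rho}\le D\le4$ and $0\le Y\le2(R+\rho)$. Hence $\alpha$ and $\beta$ are bounded and Lipschitz there, with constant $(2Re^\rho)^C$. Extend them to $\mathbb R^2$ with the same Lipschitz constant and truncate to the same bound. Finally take $A=A'=W_\ell$ and $A''v=\langle W_\ell v,y\rangle$. ∎

### Proof of Lemma 10

Identify the cube affinely with $[0,\pi]^m$, and extend $F$ evenly and $2\pi$-periodically in each variable. The extension is $S^2$-Lipschitz. Its tensor-product Fejér mean of order $J$ is within $CmS^2J^{-1/2}$ of it. This is at most $\eta/2$ for $J=\lceil(CmS^2/\eta)^2\rceil$.

The mean is a sum of at most $(2J+1)^m$ terms $c_k\cos(\langle k,t\rangle+\vartheta_k)$ with $|c_k|\le S$. On the cube, each argument ranges over an interval of length at most $\pi mJ$. Interpolate each cosine piecewise linearly with mesh $\eta/(2S(2J+1)^m)$. This adds an error of at most $\eta/2$ and uses one neuron per node. The total width is at most $(mS/\eta)^{Cm}$. ∎

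### Proof of Lemma 11

Put $\delta=\eta/(2+2S^2R^2)$. Let $h$ interpolate $\cos(t+\vartheta)$ piecewise linearly, with mesh at most $\delta$, on $|t|\le\sqrt{2/\delta}$, and extend it by constants. Then $h$ is $1$-Lipschitz, $|h|\le1$, and

$$|h(t)-\cos(t+\vartheta)|\le\delta(1+t^2)\qquad(t\in\mathbb R).$$

Replacing the cosine by $h$ changes the expectation by at most $\delta(1+S^2R^2)=\eta/2$.

Since $\mathbb E|V|^2\le S^2m$, inequality (4.3) gives a sample of size $J\le C(S,R,\eta)m$ whose average is uniformly within $\eta/2$ of the new expectation. Each summand needs a number of neurons depending only on $\delta$. ∎

### Proof of Lemma 12

We may assume $|a|=1$ and discard the indices with $a_i=0$. Put $\delta=\eta/(2+2R^2)$.

Choose a continuous periodic function with values in $[0,1/\delta]$ that equals $\sigma$ on $[-1/\delta,1/\delta]$. Outside this interval it differs from $\sigma(t)$ by at most $|t|\le\delta t^2$. Approximating it within $\delta$ gives a trigonometric polynomial $Q(t)=\sum_jc_j\cos(\omega_jt+\vartheta_j)$, depending only on $\delta$, such that

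$$|Q(t)-\sigma(t)|\le\delta(1+t^2)\qquad(t\in\mathbb R).$$

By homogeneity, $a_i\sigma(z_i)=a_i|a_i|\,\sigma(z_i/|a_i|)$. Therefore

$$\Big|\langle a,\sigma(z)\rangle-\sum_ia_i|a_i|\,Q(z_i/|a_i|)\Big|\le\delta\sum_i(a_i^2+z_i^2)\le\eta/2 .$$

Let $G$ be a standard Gaussian vector in $\mathbb R^m$, and let $I$ be an independent index with $\mathbb P(I=i)=a_i^2$. Recall that $\mathbb E\cos(\langle G,u\rangle+t)=e^{-|u|^2/2}\cos t$. After the replacement above, the target function equals

$$\sum_j\sum_\pm\frac{c_j}2\;\mathbb E\Big[\operatorname{sgn}(a_I)\cos\Big(\langle G,u\rangle+s\pm\omega_j\frac{z_I}{|a_I|}+\vartheta\pm\vartheta_j\Big)\Big].$$

Each expectation has the form in Lemma 11, with $V=(G,1,\pm\omega_je_I/|a_I|)$. For $\xi=(u,s,z)$,

$$\mathbb E\langle V,\xi\rangle^2\le3\big(|u|^2+s^2+\omega_j^2|z|^2\big).$$

The number of terms, the $c_j$ and the $\omega_j$ depend only on $R$ and $\eta$. Apply Lemma 11 to each term with accuracy $\eta/(2+2\sum_j|c_j|)$ and add the networks. ∎

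### Estimates Shared by Propositions 13 and 14

For a modulated layer and $t\in\mathbb R^2$, define the *frozen layer*

$$T^t(v)=\sigma\big(\alpha(t)Av+\beta(t)y\big).$$

This is an ordinary ReLU layer, and $T(v)=T^{q(v)}(v)$. Its preactivation has norm at most $\Lambda^2(|v|+2)$.

Hence there is $R=\Lambda^{C_L}$ with the following property. Along any pass from $x\in\mathbb B^n$ through true or frozen layers, all states, preactivations and values of $A'_\ell$ and $q_\ell$ have norm at most $R-1$. The Lipschitz bounds on $\alpha$, $\beta$ and $q$ then give $K=\Lambda^{C_L}$ such that

$$|T^t(v)-T(v')|\le K\big(|v-v'|+|t-q(v)|\big)\qquad(|v|,|v'|\le R). \tag{A.2}$$

In particular $T$ is $K$-Lipschitz on this ball. Neither $R$ nor $K$ depends on $n$.

For $0<\delta\le1$, let $\mathcal G=\{t\in\delta\mathbb Z^2:|t|\le R+2\}$, and let $\varphi_t$ be the tensor-product hat functions of this grid. They are nonnegative and $(2/\delta)$-Lipschitz, and they sum to $1$ on the disc of radius $R$. Moreover $\varphi_t(s)\ne0$ implies $|s-t|\le2\delta$.

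We write $f$ for the modulated network and $v_\ell$ for its true states.

### Proof of Proposition 13

In this proof, "constant" means depending only on $L,\Lambda,\varepsilon$.

*Step 1: freezing the gains.* For $\mathbf t=(t_1,\dots,t_L)\in\mathcal G^L$, put $v_0^{\mathbf t}=x$ and

$$v_\ell^{\mathbf t}=T_\ell^{t_\ell}(v_{\ell-1}^{\mathbf t}),\qquad\psi_{\mathbf t}(x)=\prod_{\ell=1}^L\varphi_{t_\ell}\big(q_\ell(v^{\mathbf t}_{\ell-1})\big).$$

The state $v^{\mathbf t}_{\ell-1}$ depends only on $x$ and $t_1,\dots,t_{\ell-1}$. Summing over $t_L$, then over $t_{L-1}$, and so on, gives $\sum_{\mathbf t}\psi_{\mathbf t}(x)=1$.

If $\psi_{\mathbf t}(x)\ne0$, then (A.2) gives $|v_L^{\mathbf t}-v_L|\le2LK^L\delta$. For a small constant $\delta$ we obtain

$$\Big|f(x)-\sum_{\mathbf t}\psi_{\mathbf t}(x)\langle a,v_L^{\mathbf t}\rangle\Big|\le\varepsilon/3 .$$

The sum has a constant number of terms.

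*Step 2: expanding the weights.* Consider the following functions of $(p_\ell,s_\ell)_{\ell\le L}\in[-R,R]^{2L}$:

$$\exp\Big(-\tfrac12\sum_\ell\lambda_\ell p_\ell\Big)\cos\Big(\sum_\ell\omega_\ell s_\ell+\vartheta\Big),\qquad\lambda_\ell\ge0 .$$

Their span is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, it approximates each product $\prod_\ell\varphi_{t_\ell}(p_\ell,s_\ell)$ uniformly. These products do not depend on $n$ or on the network.

So $f$ is within $2\varepsilon/3$ of a linear combination of functions $e^{-|u|^2/2}\cos(s+\vartheta)\langle a,\sigma(z)\rangle$, where

$$u=\big(\sqrt{\lambda_\ell}\,A'_\ell v^{\mathbf t}_{\ell-1}\big)_{\ell\le L}\in\mathbb R^{Ln},\qquad s=\sum_\ell\omega_\ell A''_\ell v^{\mathbf t}_{\ell-1},$$

and $z$ is the preactivation of $v_L^{\mathbf t}$. The number of terms, their coefficients and $|(u,s,z)|$ are bounded by constants.

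*Step 3: assembling the network.* The triple $(u,s,z)$ is an affine function of $(x,v_1^{\mathbf t},\dots,v_{L-1}^{\mathbf t})$. For each $\mathbf t$, these vectors can be computed and carried forward by $L-1$ hidden layers of width $(L+1)n$. Indeed, $x=\sigma(x)-\sigma(-x)$, and the hidden states are nonnegative. When $L=1$, the triple is already affine in $x$.

Apply Lemma 12, with $a/\Lambda$ in place of $a$ and a small enough constant accuracy, to each term. This supplies the last hidden layer, with width a constant multiple of $n$ and further error at most $\varepsilon/3$. ∎

### Proof of Proposition 14

Write $P$ for any quantity bounded by $n^C\Lambda^{C_L}$, with $C$ absolute. Fix $0<\eta\le1$, to be chosen at the end.

*Step 1: lifting a layer.* Let $\Phi(v)=(v,vv^{\mathsf T})\in\mathbb R^{n+n^2}$. The ball $\mathcal Z=\{|Z|\le3R^2\}$ contains the unit neighbourhood of $\Phi(\{|v|\le R\})$.

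Both $A_\ell v$ and $q_\ell(v)$ are affine functions of $\Phi(v)$. Call these functions $\hat A_\ell$ and $\hat q_\ell$, and put

$$\hat T_\ell(Z)=\sigma\big(\alpha_\ell(\hat q_\ell(Z))\hat A_\ell Z+\beta_\ell(\hat q_\ell(Z))y_\ell\big),\qquad F_\ell=\Phi\circ\hat T_\ell .$$

Then $\hat T_\ell\circ\Phi=T_\ell$, and both $\hat T_\ell$ and $F_\ell$ are $P$-Lipschitz on $\mathcal Z$.

Each entry of $F_\ell$ depends on at most four affine forms of $Z$: the two coordinates of $\hat q_\ell$ and two coordinates of $\hat A_\ell$. These forms range in a cube of side $P$, on which the entry is bounded by $P$ and is $P$-Lipschitz. Lemma 10, applied to each entry, gives a vector-valued shallow network $S_\ell$ of width $(P/\eta)^C$ such that

$$|S_\ell-F_\ell|\le\eta\quad\text{on }\mathcal Z. \tag{A.3}$$

*Step 2: the first two layers.* The input is $x$ rather than $\Phi(x)$, so $S_1$ cannot be used. Instead, we run all frozen versions of the first layer and choose among them inside the second.

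For $t\in\mathcal G$, every entry of $\Phi(T_1^t(x))$ depends on at most two affine forms of $x$. The same holds for $\Phi(x)$, of which $q_1(x)$ is an affine function. By Lemma 10, one hidden layer of width $(P/\delta)^C$ has affine readouts $Z^t$ and $\tilde q$ with

$$|Z^t-\Phi(T_1^t(x))|\le\delta\quad(t\in\mathcal G),\qquad|\tilde q-q_1(x)|\le\delta .$$

In particular $Z^t\in\mathcal Z$ and $|\tilde q|\le R$.

If $\varphi_t(\tilde q)\neq0$, then $|t-q_1(x)|\le3\delta$. By (A.2), $|Z^t-\Phi(v_1)|\le P\delta$, and so $|F_2(Z^t)-\Phi(v_2)|\le P\delta$. Hence the convex combination

$$\sum_{t\in\mathcal G}\varphi_t(\tilde q)\,F_2(Z^t)$$

is within $P\delta$ of $\Phi(v_2)$.

Each entry of each summand is a $(P/\delta)$-Lipschitz function of at most six affine forms of the first hidden layer. There are at most $P/\delta^2$ such entries in total. By Lemma 10, a second hidden layer of width $(P/\delta)^C$ approximates the whole sum within $\delta$.

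Taking $\delta=\eta/P$ gives two hidden layers of width $(P/\eta)^C$ with an affine readout $Z_2$ such that $|Z_2-\Phi(v_2)|\le\eta$.

*Step 3: the remaining layers.* For $\ell\ge3$ put $Z_\ell=S_\ell(Z_{\ell-1})$. Consecutive affine maps merge, so $Z_\ell$ is computed with $\ell$ hidden layers.

Put $\tilde v_2=v_2$, $\tilde v_\ell=\hat T_\ell(Z_{\ell-1})$ for $\ell\ge3$, and $E_\ell=|\tilde v_\ell-v_\ell|$. Suppose that $E_{\ell-1}\le1$ and $|Z_{\ell-1}-\Phi(\tilde v_{\ell-1})|\le\eta$. Then $Z_{\ell-1}\in\mathcal Z$, so (A.3) gives $|Z_\ell-\Phi(\tilde v_\ell)|\le\eta$. Also,

$$E_\ell\le|\hat T_\ell(Z_{\ell-1})-\hat T_\ell(\Phi(\tilde v_{\ell-1}))|+|T_\ell(\tilde v_{\ell-1})-T_\ell(v_{\ell-1})|\le P\eta+KE_{\ell-1}.$$

Choose $\eta=\varepsilon/(2\Lambda LK^LP)$. Induction gives $E_\ell\le\varepsilon/(2\Lambda)\le1$ for all $\ell$. The inner product of $a$ with the first block of $Z_L$ is then within $\Lambda(\eta+E_L)\le\varepsilon$ of $f$. Since $K$ does not depend on $n$, the width is at most $(n/\varepsilon)^C\Lambda^{C_L}$. ∎

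### Proof of Proposition 15

*Step 1: the network.* Let $m=\lfloor(n-1)/2\rfloor$. Let $\mu$ be the law of $x=\frac12(\xi,\xi',1,0,\dots,0)$, where $\xi,\xi'$ are independent and uniform on $S^{m-1}$. Put $t=\langle\xi,\xi'\rangle$ and $\tau_0=\tanh1$.

For $0<\tau\le1/(2\sqrt2)$ there is a matrix $W$ with $\|W\|\le1$ and

$$u=Wx=\big(\tfrac14(\xi+\xi'),\,-\tau,\,\tau,\,0,\dots,0\big).$$

Take $b=(e_{m+1}+e_{m+2})/\sqrt2$. Then $s=0$ and $p=(1+t)/8+2\tau^2$. By (A.1), coordinate $m+1$ of $M_b(u)$ equals

$$\gamma(t)=\frac{\Xi(Y)\theta}{D}\Big[\frac{\tau_0}{\sqrt2}\cdot\frac{2\sqrt p}{\sinh2\sqrt p}-\tau(1+\tau_0^2)\Big].$$

At $t=0$, the bracket is positive for $\tau=0$ and negative for $\tau=1/(2\sqrt2)$. Fix $\tau$ so that it vanishes. The function $\gamma$ is then smooth on $[-1,1]$ and independent of $n$, with $\gamma(0)=0$ and $\gamma'(0)=-c_0<0$. Taking $a=Be_{m+1}$ gives $f=BF(t)$, where $F=\sigma\circ\gamma$.

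*Step 2: a rank bound.* Identify $H_j\otimes H_j\subset L^2(\mu)$ with the $d_j\times d_j$ matrices under the Frobenius norm. The degree-$j$ term $F_j$ of the Gegenbauer expansion of $F$ is a multiple of the identity matrix.

On the support of $\mu$, a Euclidean neuron has the form $\sigma(\langle w,\xi\rangle+\langle w',\xi'\rangle+w_0)$. It is invariant under orthogonal maps of $\xi$ fixing $w$, and under those of $\xi'$ fixing $w'$. Its component in $H_j\otimes H_j$ has the same invariance, so it has rank at most one.

For $j\ge1$, the component of a shallow network $g$ of width $N$ therefore has rank at most $N$. Such a matrix vanishes on a subspace of dimension at least $d_j-N$, so its squared distance from $F_j$ is at least $(1-N/d_j)\|F_j\|^2$.

Let $k\ge m$ and suppose that $N\le d_k/2$. Since $d_j$ is increasing,

$$\|F-g/B\|_{L^2(\mu)}^2\ge\frac12\sum_{j\ge k}\|F_j\|^2=\frac12\min_{\deg Q<k}\mathbb E\,\big(F(t)-Q(t)\big)^2. \tag{A.4}$$

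*Step 3: polynomials cannot follow the kink.* The density of $t$ is proportional to $(1-t^2)^{(m-3)/2}$. It is at least $1/4$ on $|t|\le1/\sqrt m$, and hence on $|t|\le1/k$.

Put $\tilde F(t)=kF(t/k)$, $\tilde Q(t)=kQ(t/k)$ and $\Delta=\|\tilde F-\tilde Q\|_{L^2[-1,1]}$. The expectation in (A.4) is at least $\Delta^2/(4k^3)$. By Taylor's theorem, $|\tilde F(t)-c_0\sigma(-t)|\le Ct^2$ on $[-1,1]$.

Suppose that $\Delta\le1$. Polynomials of degree less than $k$ on $[-1,1]$ satisfy $\|\tilde Q\|_\infty\le k\|\tilde Q\|_2$ and $\|\tilde Q''\|_\infty\le k^4\|\tilde Q\|_\infty$, by the inequalities of Nikolskii and Markov. So $\|\tilde Q''\|_\infty\le Ck^5$.

For $|t|\le h/2$, the central second difference of $\sigma(-t)$ with step $h$ is at least $h/2$. With $h=ck^{-5}$, the second difference of $\tilde F-\tilde Q$ is therefore at least

$$c_0h/2-Ck^5h^2\ge c_0h/4 .$$

Its $L^2$ norm on $[-h/2,h/2]$ is at most $4\Delta$. Hence $\Delta\ge ck^{-15/2}$, and this bound also holds when $\Delta>1$. By (A.4), $N\le d_k/2$ forces $\|f-g\|_{L^2(\mu)}\ge c_1Bk^{-9}$ for an absolute constant $c_1>0$.

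*Step 4: choosing $k$.* Let $k=\lfloor(c_1B/(2\varepsilon))^{1/9}\rfloor$, so that $c_1Bk^{-9}>\varepsilon$. Since $m\le n\le(B/\varepsilon)^{1/20}$ and $n\ge C$, we have $k/m\ge2(B/\varepsilon)^{1/20}$ and $m-2\ge n/3$. Accuracy $\varepsilon$ therefore requires

$$N>\tfrac12d_k\ge\tfrac12(k/m)^{m-2}\ge(B/\varepsilon)^{n/60}.\qquad∎$$

### Proof of Proposition 16

The first layer sends a curved arc into a ray. The second uses a distant bias to magnify tiny deviations from that ray.

*Step 1: the arc.* Take $W_1=I$ and $b_1=e_2$. Write $M_{e_2}=M=(M^1,M^2)$ and $\tau_0=\tanh1$. By (4.1), the function $M^1-M^2$ is a positive analytic multiple of

$$\Theta(x)=(1+\tau_0^2+2\tau_0z_2)(z_1-z_2)-\tau_0(1-|z|^2),\qquad z=\exp_0x .$$

On the segment from $(0,0)$ to $(1,0)$, $\Theta$ has positive derivative and changes sign. Let $x_*$ be its zero there. The two coordinates of $M(x_*)$ are equal and positive. Near $x_*$, the zero set of $\Theta$ is an analytic graph $x_1=\Gamma(x_2)$.

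The function $\Gamma$ is not affine. Otherwise $\Theta$ would vanish on a whole line, by analyticity. The first factor in $\Theta$ is at least $(1-\tau_0)^2$, so every zero has $x_1>x_2$. The line would then be $x_1-x_2=c'$ for some $c'>0$. Along it, $z_1-z_2=c'\tanh|x|/|x|$, whereas $1-|z|^2$ decays exponentially. So $\Theta>0$ far along the line, a contradiction.

Put $r_*=|M(x_*)|$. Choose a small open disc $U\subset\mathbb B^2$ around $x_*$ on which $M$ has positive coordinates and

$$0.9r_*\le|M|\le1.1r_*,\qquad c\le\partial_1(M^1-M^2)\le C.$$

Choose a compact interval $I$ over which the graph of $\Gamma$ lies in $U$ and $|\Gamma''|\ge c$. None of these choices depends on $\rho$.

Put $\rho'=\min(1,0.9r_*)\rho$ and $\delta=e^{-\rho'}$. For $t\in I$, define

$$x^-(t)=(\Gamma(t),t),\qquad x^+(t)=(\Gamma(t)+\delta,t).$$

For large $\rho$, both points lie in $U$. To sample from the distribution, draw $t$ uniformly from $I$ and an independent uniform label $\pm1$, and present the point $x^\pm(t)$.

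*Step 2: the margin.* The first ReLU acts as the identity on $M(U)$. Let $W_2$ be $\rho'/(0.9r_*)$ times the rotation taking the positive diagonal to the positive first axis. Let $b_2=-\rho'e_1$ and $a=e_1$. All parameter norms are at most $\rho$.

In complex notation, write $W_2M(x)=re^{i\phi}$. Then $\rho'\le r\le5\rho'/4$.

At $x^-(t)$ we have $\phi=0$. Möbius addition along a diameter is ordinary addition in the chart, so $f=r-\rho'\le\rho'/4$.

At $x^+(t)$ we have $c\delta\le|\phi|\le C\delta$. Put $z=e^{i\phi}\tanh r$ and $y=-\tanh\rho'$. Then $\sqrt D\ge|\operatorname{Im}(\bar zy)|\ge c\delta$. By (4.2), the second preactivation has norm at least $\rho'-C$. Moreover,

$$|z\oplus y-z|=\frac{(1-|z|^2)|y|}{\sqrt D}\le\frac{4\delta^2}{c\delta}\le C\delta,\qquad|z-1|\le C\delta .$$

So its direction is within $C\delta$ of $e_1$, and $f\ge3\rho'/4$ for large $\rho$. The threshold $\rho'/2$ gives margin $\rho'/4\ge2$.

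*Step 3: Euclidean networks.* Any $N$ half-planes produce at most $1+N+\binom N2\le(N+1)^2$ membership patterns. So the first $\ell$ layers of a Euclidean network on $\mathbb R^2$ have at most $(N+1)^{2\ell}$ activation patterns.

Each such pattern determines affine formulas for the preactivations of the next layer or, when $\ell=L'$, for the output minus the threshold. The zero sets of the nonconstant formulas make up at most $2(N+1)^{2L'}$ lines. On a segment that meets none of these lines, the activation pattern is constant by induction on the layers, and so is the prediction.

A horizontal line meets the segment $[x^-(t),x^+(t)]$ for at most one $t$. Any other line has the form $x_1=\lambda x_2+\lambda'$, and it meets the segment only if $|\Gamma(t)-\lambda t-\lambda'|\le\delta$.

If the set of such $t$ has measure $\omega>0$, it contains three points with consecutive gaps at least $\omega/3$. The second divided difference at these points is at most $C\delta/\omega^2$ in absolute value. Since $|\Gamma''|\ge c$, we get $\omega\le C\sqrt\delta$.

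Thus $x^-(t)$ and $x^+(t)$ receive the same prediction, except with probability at most $C(N+1)^{2L'}e^{-\rho'/2}$. Whenever they do, the conditional error probability is $1/2$. ∎

### Proof of Proposition 17

Take $W=I$, $b=e_2$ and $a=Be_2$. Then $f(t,0)=Be(t)$, with $e$ as in (2.1). Since $e$ is analytic and not affine, $|e''|\ge c$ on some fixed subinterval of $[0,1]$.

There, an affine function can stay within $\varepsilon$ of $Be$ only on intervals of length at most $C\sqrt{\varepsilon/B}$. Along a line, each hidden layer splits every linear piece into at most $N+1$ pieces. So the Euclidean network has at most $(N+1)^{L'}$ pieces, and the claim follows. ∎

### Proof of Theorem 7

(i) The upper bound follows from Lemma 5 and Proposition 13, because $\rho\le B$.

For the lower bound, take $f(x)=n^{-1/2}\sum_i\sigma(x_i)$, which belongs to the class with all biases zero. A Euclidean network of width at most $n/2$ is constant on a subspace of dimension at least $n/2$.

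Let $w$ be a vertex of the intersection of this subspace with $[-1,1]^n$. It has at least $n/2$ coordinates equal to $\pm1$, and $|w|^2\le\|w\|_1$. Hence

$$f(w/|w|)+f(-w/|w|)=\frac{\|w\|_1}{\sqrt n\,|w|}\ge\frac1{\sqrt2}.$$

Since $f(0)=0$, the uniform error is at least $1/(4\sqrt2)>1/6$.

(ii) The upper bound follows from Lemma 5 and Proposition 14, using $n\le B/\varepsilon$.

By Remark 2, the networks of Propositions 16 and 17 embed in $\mathcal H_L(n,B,\rho)$. A uniform $\varepsilon$-approximation of the first one classifies without error. The two propositions therefore give

$$\log(\mathcal N_L+1)\ge\frac{c\rho}{L}-C,\qquad\log(\mathcal N_L+1)\ge\frac{\log(B/\varepsilon)}{2L}-C .$$

The first inequality is trivial when $\rho$ is below the constant required in Proposition 16. Average the two inequalities, and absorb the additive constants using $B/\varepsilon\ge n\ge C_L$.

(iii) The lower bound is Proposition 15. For the upper bound, Lemma 5 and (A.2) show that every $f\in\mathcal H_1(n,B,\rho)$ is bounded and Lipschitz with constant $S=(2Be^\rho)^C$. Extend it to $[-S,S]^n$ with the same bounds, and apply Lemma 10 with $m=n$. ∎

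## References

[1] O.-E. Ganea, G. Bécigneul and T. Hofmann, "Hyperbolic neural networks," *NeurIPS*, 2018.

[2] N. Alvarado, "What survives composition? A survey of hyperbolic neural networks, dynamics, and evidence," arXiv:2611.36639, 2026.

[3] A. Kratsios and E. Bilokopytov, "Non-Euclidean universal approximation," *NeurIPS*, 2020.

[4] A. Kratsios and L. Papon, "Universal approximation theorems for differentiable geometric deep learning," *JMLR*, 2022.

[5] S. Ghosh, K. Bose and S. Das, "On the universal statistical consistency of expansive hyperbolic deep convolutional neural networks," arXiv:2411.10128, 2024.

[6] A. Kratsios, R. Hong and H. Sáez de Ocáriz Borde, "Capacity bounds for hyperbolic neural network representations of latent tree structures," *Neural Networks*, 2024.

[7] D. Rawal and S. Vishwanath, "Minimax rates for hyperbolic hierarchical learning," arXiv:2601.20047, 2026.

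[8] Y. Ni, Y. Guo, J. Luo, W. Wu and L. Huang, "Activation-adjacent layer normalization: Effects on approximation power," arXiv:2610.21527, 2026.

[9] R. Eldan and O. Shamir, "The power of depth for feedforward neural networks," *COLT*, 2016.

[10] A. Daniely, "Depth separation for neural networks," *COLT*, 2017.

[11] I. Safran and O. Shamir, "Depth-width tradeoffs in approximating natural functions with neural networks," *ICML*, 2017.

[12] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[13] I. Safran, R. Eldan and O. Shamir, "Depth separations in neural networks: What is actually being separated?" *COLT*, 2019.

[14] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, 1993.

[15] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

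[16] M. Goldmann, J. Håstad and A. Razborov, "Majority gates vs. general weighted threshold gates," *Computational Complexity*, 1992.

[17] A. A. Ungar, *A Gyrovector Space Approach to Hyperbolic Geometry*. Morgan & Claypool, 2009.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[20] W. Chen et al., "Fully hyperbolic neural networks," *ACL*, 2022.
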